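# Minimax Limits of Generalization Error Bounds via Auxiliary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The auxiliary distribution method (ADM) bounds the expected generalization error by combining a tail parameter of the loss with an information measure, such as the $\alpha$-Jensen-Shannon or $\alpha$-Rényi information. We determine, up to logarithmic factors, the best learning rate that this method can certify for regression over $s$-Hölder functions on $[0,1]^d$, $0<s\le1$. We optimize over the learning algorithm, any number of auxiliary distributions, and the centering of the loss, and we allow exact cumulant generating functions. With $p=d/s$, the rate is $n^{-3/(2p+4)}$ for $p\le4$ and $n^{-1/p}$ for $p\ge4$. It is polynomially slower than the minimax rate exactly when $1<p<4$. For Lipschitz regression, the method therefore fails in dimensions two and three and in no other dimension. In dimension two, it cannot give a bound below order $1/\log^3n$ for any rate-optimal algorithm, although the true generalization error is $O(n^{-1/2}\log n)$.

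**Index Terms**—Expected generalization error, auxiliary distributions, $\alpha$-Jensen-Shannon information, $\alpha$-Rényi information, minimax lower bounds, nonparametric regression.

## I. Introduction

Information-theoretic generalization bounds measure how strongly the output of a learning algorithm depends on its training set [2], [3] or on individual samples [4]. Aminian, Masiha, Toni and Rodrigues [1] introduced the ADM, which passes from the joint law of a hypothesis and a sample to the product of their marginals through an intermediate distribution. They obtained $\alpha$-Jensen-Shannon and $\alpha$-Rényi bounds that can be finite when the mutual information is infinite. Their convergence rates, however, assume a finite hypothesis space. We ask which rates the method can reach on an infinite one.

There are several ways to improve such a bound. One can design a better algorithm, choose other auxiliary distributions, or iterate the method, as suggested in [1]. One can also subtract a function of the sample from the loss. This leaves the generalization error unchanged, but may greatly reduce the sub-Gaussian parameter. Wu et al. [5] use this device to obtain fast rates.

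The closest lower bounds concern stochastic convex optimization. Haghifam et al. [6] show that several information-theoretic bounds fail for gradient descent. Livni [7], Attias et al. [8] and Voitovych et al. [9] show that accurate learners must have large mutual information, large conditional mutual information, and many traceable samples, respectively. Yueksel [10] proves an accuracy–information trade-off for loss-difference conditional mutual information. Harutyunyan et al. [11] rule out sample-wise PAC-Bayes bounds.

A lower bound on information alone does not answer our question, because the information is multiplied by a distribution-dependent tail parameter that may tend to zero. Both factors must be shown to be large under the same distribution. This distinction changes the answer: for $p\ge4$, a suitable algorithm makes the tail parameter small enough to recover the minimax rate.

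Our contributions are the following.

1. We prove a lower bound for every algorithm, every finite sequence of auxiliary distributions, and every centering of the loss.
2. We construct an algorithm whose centered $\alpha$-Jensen-Shannon and $\alpha$-Rényi bounds match it up to $\log^3n$, uniformly in $\alpha$.
3. We show that without centering the best rate is $n^{-1/(p+1)}$, up to a logarithm. This quantifies how much the bounds of [1] can be improved.

To our knowledge, the exponent $3/(2p+4)$ and the range $1<p<4$ have not appeared before in this setting. Our lower bound adds an exponential tilt to the fingerprinting argument of [12], [13], and uses a symmetrization step from [14]. Our upper bound uses the exponential mechanism [15] at several scales, in the spirit of [16]. It also uses the truncation method for Green functions [17] and an entropy argument in the style of [18].

## II. Problem Formulation

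### A. Notations

Logarithms are natural, $n\ge3$, and total variation $\mathrm{TV}$ takes values in $[0,1]$. The positive constants $c,C$ depend only on $d$ and $s$, and may change between occurrences.

We write $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{U^2/t^2}\le2\}$. Every $U$ is $C\|U\|_{\psi_2}$-sub-Gaussian, and a zero-mean $\sigma$-sub-Gaussian variable has norm at most $C\sigma$. Taking the maximum absolute value of $N$ variables increases their largest norm by a factor of at most $C\sqrt{\log(2N)}$.

### B. Framework of Statistical Learning

Fix $d\ge1$ and $0<s\le1$, and put $p=d/s\ge1$. The hypothesis space and loss are
$$
\mathcal W=\{w:[0,1]^d\to[0,1]\ :\ |w(x)-w(x')|\le\|x-x'\|_\infty^s\},\qquad \ell(w,(x,y))=|w(x)-y|.
$$
The training set $S$ consists of $n$ i.i.d. samples $Z_i=(X_i,Y_i)$ from a distribution $\mu$ on $\mathcal Z=[0,1]^d\times[0,1]$. An algorithm is a Markov kernel $P_{W|S}$. Let $L_\mu$ and $L_E$ be the population and empirical risks, and write $P_i=P_{W,Z_i}$ and $Q=P_W\otimes\mu$. The expected generalization error and excess risk are
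$$
\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n(\mathbb E_Q\ell-\mathbb E_{P_i}\ell),\qquad \mathcal E_r=\mathbb EL_\mu(W)-\min_{w\in\mathcal W}L_\mu(w).
$$

The class $\mathcal W$ has a sup-norm $\delta$-net of size at most $\exp(C\delta^{-p})$ for $0<\delta\le1$ [19]. Symmetrization and Dudley's entropy bound [20] therefore give
$$
\mathbb E\sup_{w\in\mathcal W}\Big|\frac1n\sum_iq_i\ell(w,Z_i)-\mathbb E[q_1]L_\mu(w)\Big|
\le C\inf_{0<\delta\le1}\Big(\delta+\int_\delta^1\frac{dt}{\sqrt{nt^{p}}}\Big)\le Cn^{-1/\max\{2,p\}}\log n \tag{1}
$$
for i.i.d. weights $q_i\in[0,1]$ independent of $S$. Up to the logarithm, $n^{-1/\max\{2,p\}}$ is the classical minimax excess risk.

### C. Auxiliary Distribution Method

Let $\phi$ be a bounded measurable function on $\mathcal W\times\mathcal Z$, and let $\Lambda_R(\lambda)=\log\mathbb E_Re^{\lambda(\phi-\mathbb E_R\phi)}$. The Donsker–Varadhan inequality gives
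$$
|\mathbb E_{R'}\phi-\mathbb E_R\phi|\le\mathsf c_\phi(R'\|R):=\inf_{\lambda>0}\frac{\mathrm{KL}(R'\|R)+\max\{\Lambda_R(\lambda),\Lambda_R(-\lambda)\}}{\lambda}. \tag{2}
$$
If $\sigma_R$ is the smallest sub-Gaussian parameter of $\phi$ under $R$, then $\mathsf c_\phi(R'\|R)\le\sigma_R\sqrt{2\mathrm{KL}(R'\|R)}$.

Applying (2) repeatedly, in either direction, gives
$$
\mathsf A_\phi(P,Q)=\inf\sum_{j=1}^k\min\{\mathsf c_\phi(R_j\|R_{j-1}),\ \mathsf c_\phi(R_{j-1}\|R_j)\},
$$
where the infimum is over all finite sequences of distributions $P=R_0,\dots,R_k=Q$.

A *centered loss* is a function $\phi(w,z)=\ell(w,z)-a(z)-b(w)$ with $a,b$ bounded and measurable. Since $P_i$ and $Q$ have the same marginals,
$$
|\overline{\mathrm{gen}}|\le B^\star:=\frac1n\sum_{i=1}^n\ \inf_{\phi\text{ centered}}\mathsf A_\phi(P_i,Q). \tag{3}
$$
Every choice in (3) may depend on $\mu$, the algorithm and $i$.

### D. Information Measures

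Write $I_i=\mathrm{KL}(P_i\|Q)$ and $I_i'=\mathrm{KL}(Q\|P_i)$ for the mutual and lautum information. For $0<\alpha<1$, the $\alpha$-Jensen-Shannon and $\alpha$-Rényi information satisfy [1, Lemma 2], [21, Theorem 30]
$$
\begin{aligned}
I^\alpha_{\mathrm{JS},i}&=\inf_R\{(1-\alpha)\mathrm{KL}(P_i\|R)+\alpha\mathrm{KL}(Q\|R)\},\\
(1-\alpha)I^\alpha_{\mathrm R,i}&=\inf_R\{\alpha\mathrm{KL}(R\|P_i)+(1-\alpha)\mathrm{KL}(R\|Q)\}.
\end{aligned}
$$
The first infimum is attained at $M_i=(1-\alpha)P_i+\alpha Q$. Theorems 2 and 3 of [1], applied to the best centered loss, give
$$
B^\alpha_{\mathrm{JS}}=\frac1n\sum_i\inf_\phi\sqrt{\frac{2\sigma_{M_i}^2I^\alpha_{\mathrm{JS},i}}{\alpha(1-\alpha)}},\qquad
B^\alpha_{\mathrm R}=\frac1n\sum_i\inf_\phi\sqrt{\frac{2(\alpha\sigma_Q^2+(1-\alpha)\sigma_{P_i}^2)I^\alpha_{\mathrm R,i}}{\alpha}}.
$$
The centered version of the bound in [4] is $B_{\mathrm{MI}}=\frac1n\sum_i\inf_\phi\sigma_Q\sqrt{2I_i}$.

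All three are at least $B^\star$. For the first two, use one auxiliary distribution and Cauchy–Schwarz. Also, taking $R=P_i$ and $R=Q$ above gives
$$
\max\Big\{\frac{I^\alpha_{\mathrm{JS},i}}{\alpha(1-\alpha)},\frac{I^\alpha_{\mathrm R,i}}\alpha\Big\}\le\min\Big\{\frac{I_i}{\alpha},\frac{I_i'}{1-\alpha}\Big\}\le2\max\{I_i,I_i'\}. \tag{4}
$$

*Remark 1.* Theorem 1 and Proposition 4 of [1] allow different envelopes for the two tails. The resulting bounds on $|\overline{\mathrm{gen}}|$ are at least $B^\star/2$. Indeed, $\Lambda_R(\pm\lambda)/\lambda$ is nondecreasing, so $\mathsf c_\phi$ is at most the sum of its two one-sided versions.

### E. Definitions

An algorithm that ignores its data has zero information. We therefore require a small excess risk together with a small bound.

**Definition 1.** The *certified rate* of a generalization bound $B$ is
$$
\mathcal C_n(B)=\inf_{P_{W|S}}\sup_\mu\ (\mathcal E_r+B).
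$$

## III. Certified Rates of the ADM

**Theorem 1 (Optimal certified rate).** Let
$$
\varepsilon_n=\begin{cases}n^{-3/(2p+4)},&1\le p\le4,\\ n^{-1/p},&p\ge4.\end{cases}
$$
For every $\alpha\in(0,1)$ and $B\in\{B^\alpha_{\mathrm{JS}},B^\alpha_{\mathrm R},B_{\mathrm{MI}}\}$,
$$
c\,\varepsilon_n\le\mathcal C_n(B^\star)\le\mathcal C_n(B)\le C\varepsilon_n\log^3n.
$$

The next two subsections prove the lower and upper bounds. The supporting lemmas are proved in the appendices.

### A. Lower Bound

We first eliminate the auxiliary distributions. Put $\mathrm{dev}_\phi(R)=\inf_{m\in\mathbb R}\mathbb E_R|\phi-m|$.

**Lemma 1.** For all $P,Q$ and bounded $\phi$,
$$
\mathsf A_\phi(P,Q)\ge\tfrac14\,\mathrm{dev}_\phi(Q)\,\mathrm{TV}(P,Q).
$$

Our hard distributions have two parts. One heavy point forces the centered loss to fluctuate. Many light points force the output to depend on individual samples.

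Fix $0<\varepsilon\le1/128$ and an algorithm with $\sup_\mu\mathcal E_r\le\varepsilon$. Let $x_0=0$, and take a grid $x_1,\dots,x_D$ in $[1/2,1]^d$ with spacing $(32\varepsilon)^{1/s}$ and $D\ge c\varepsilon^{-p}$. Put $r_0=1/4$ and $r_j=16\varepsilon$ for $j\ge1$.

For $|t|\le1/2$ and $\theta\in[-1,1]^D$, define $\mu_{t,\theta}$ as follows:

- The input is $x_0$ with probability $1/2$, and each other $x_j$ with probability $1/(2D)$.
- At $x_j$, the label is $1/2+r_j\chi$. The random sign $\chi$ has mean $t$ if $j=0$, and mean $\theta_j$ otherwise.

Every assignment of the values $1/2\pm r_j$ is Hölder on these points, so it extends to an element of $\mathcal W$.

Let $u_j(w)$ be $(w(x_j)-1/2)/r_j$ clipped to $[-1,1]$, and let $g_j=\mathbb Eu_j(W)$. If the sign at $x_j$ has mean $b$, the conditional risk of $w$ is at least $r_j(1-bu_j(w))$, and the optimal conditional risk is $r_j(1-|b|)$. The accuracy assumption thus gives, for all $t,\theta$,
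$$
|t|-tg_0\le8\varepsilon,\qquad\sum_{j=1}^D\theta_jg_j\ge\sum_{j=1}^D|\theta_j|-\frac D8. \tag{5}
$$

Write $T=\sum_i\mathrm{TV}(P_i,Q)\le n$. The next lemma shows that $T$ remains large when the prior on $\theta$ is tilted towards a region of our choice.

**Lemma 2 (Tilted fingerprinting).** Fix the label distribution at $x_0$, and assume that the second inequality in (5) holds for all $\theta$. Let $\omega(\theta)$ be the probability of a fixed event determined by two independent runs of the algorithm on independent training sets. For $\beta\ge0$, let $\pi_\beta$ have density proportional to $e^{\beta\omega}$ on $[-1,1]^D$. Then
$$
4\,\mathbb E_{\pi_\beta}T\ge\tfrac34D-\sqrt{2\beta D}-\beta\sqrt n.
$$

**Theorem 2 (Accuracy versus bound).** Suppose that $\varepsilon\le1/128$ and $\varepsilon^{-p}\ge C\sqrt n\log n$, with $C$ sufficiently large. For every algorithm with $\sup_\mu\mathcal E_r\le\varepsilon$, there is a finitely supported $\mu$ under which
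$$
B^\star\ge\frac{c}{n^{3/2}\varepsilon^{p+1}}.
$$

*Proof.* **Step 1: the output must fluctuate.** Let $U=u_0(W)$ and $K=\lceil512\varepsilon\sqrt n\rceil$. Take equally spaced points $t_0=-64\varepsilon<\dots<t_K=64\varepsilon$. Their spacing $\delta$ is at most $1/(4\sqrt n)$.

Fix $\theta$. Bounding KL by $\chi^2$ for one sample shows that the KL divergence between the laws of $S$ at neighboring points is at most $2n\delta^2/3$. By Pinsker's inequality, their total variation is at most $1/4$.

By (5) and Markov's inequality,
$$
\Pr_{t_0}(U\ge-1/2)\le1/4,\qquad\Pr_{t_K}(U\le1/2)\le1/4.
$$
In particular $K\ge2$, and hence
$$
\varepsilon>\frac1{512\sqrt n},\qquad K\le1024\,\varepsilon\sqrt n. \tag{6}
$$

Let $m_k$ be a median of $U$ at $t_k$. Since $m_K-m_0\ge1$, some $k<K$ has $m_{k+1}-m_k\ge1/K$. At that $t_k$, we have $\Pr(U\le m_k)\ge1/2$ and $\Pr(U\ge m_{k+1})\ge1/4$. For an independent copy $U'$ of $U$, it follows that
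$$
\omega(t_k,\theta):=\Pr(|U-U'|\ge1/K)\ge1/4.
$$

**Step 2: both factors are large under one distribution.** By the pigeonhole principle, there is one $t=t_k$ for which $\{\theta:\omega(t,\theta)\ge1/4\}$ has uniform measure at least $1/K$. Fix this $t$ and put $\beta=8\log(nK)\le C\log n$. Then
$$
\pi_\beta(\omega<1/8)\le Ke^{-\beta/8}=1/n.
$$
Our assumption on $\varepsilon$ ensures $D\ge32\beta\sqrt n$. Lemma 2 and $T\le n$ now give
$$
\mathbb E_{\pi_\beta}\big[T\,\mathbf 1\{\omega\ge1/8\}\big]\ge\frac{15D}{128}-1>\frac D{10}.
$$
Thus some $\theta$ satisfies both $\omega\ge1/8$ and $T\ge D/10$. Take $\mu=\mu_{t,\theta}$.

**Step 3: centering cannot remove the fluctuation.** The samples $z^\pm=(x_0,1/2\pm1/4)$ each have probability at least $1/8$. For every centered loss, there is a constant $a_0$ such that
$$
\phi(w,z^-)-\phi(w,z^+)=u_0(w)/2-a_0.
$$
Consequently,
$$
\mathrm{dev}_\phi(Q)\ge\tfrac18\mathbb E|U/2-a_0|\ge\tfrac1{32}\mathbb E|U-U'|\ge\frac1{256K}.
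$$
Lemma 1 gives $B^\star\ge D/(10240\,Kn)$. Now apply (6) and $D\ge c\varepsilon^{-p}$. ∎

*Proof of the lower bound in Theorem 1.* Lemma 2 with $\beta=0$ gives $3D/16\le n$, so $\varepsilon\ge cn^{-1/p}$. Neither this inequality nor (6) uses the assumption $\varepsilon^{-p}\ge C\sqrt n\log n$. Together they settle $p=1$ and $p\ge4$.

For $1<p<4$, put $\varepsilon=c_1\varepsilon_n$. Since $3p/(2p+4)>1/2$, the conditions on $\varepsilon$ in Theorem 2 hold for all $n$ when $c_1$ is small enough. If $\mathcal C_n(B^\star)<\varepsilon$, that theorem gives $\varepsilon^{p+2}\ge cn^{-3/2}$, that is, $c_1^{p+2}\ge c$. This is false for small $c_1$. ∎

### B. Matching Upper Bound

We construct an accurate algorithm whose output stays close to a deterministic function and reveals little about each sample. Set
$$
\varepsilon=\varepsilon_n,\qquad\Gamma=\max\{\varepsilon^{-1},\varepsilon^{1-p/2}\},\qquad\sigma=\Gamma/\sqrt n.
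$$
Direct substitution gives
$$
n^{-1/\max\{2,p\}}\le\varepsilon\le\sigma\le1,\qquad\frac{\sigma\varepsilon^{-p}}n=\varepsilon,\qquad\frac{\sigma^{2-p}}n\le\varepsilon^2. \tag{7}
$$

Let $\gamma_j=2^{-js}$. A dyadic cube of level $j$ has volume $\gamma_j^p$, and every $w\in\mathcal W$ oscillates by at most $\gamma_j$ on it. Let $J$ and $k$ be the least nonnegative integers with $\gamma_J\le\varepsilon$ and $\gamma_k\le\sigma$. Then $k\le J\le C\log n$, $\gamma_J>\varepsilon/2$ and $\gamma_k>\sigma/2$.

Let $V$ be the set of centers of the level-$J$ cubes, so that $|V|\le Cn$. Let $\nu_0$ be the uniform distribution on $V$, and let $v_i$ be the center of the cube containing $X_i$. Draw independent uniform variables $\xi_i\in[0,1]$ and put
$$
\nu=\nu_0+\frac1n\sum_i\xi_i^2\delta_{v_i}.
$$
For $f\in\mathbb R^V$, let $E_jf$ and $A_jf$ be its averages on the level-$j$ cubes under $\nu$ and $\nu_0$, respectively. We regard them as piecewise constant functions. Writing $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm, define
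$$
\mathcal R(f)=\|f\|_\nu^2+\sum_{j=0}^J\gamma_j^{-2}\|f-E_jf\|_\nu^2.
$$
Let $\rho(t)=\sqrt{t^2+\varepsilon^2}$, and let $\hat f$ minimize the strongly convex function
$$
\Phi(f)=\frac1n\sum_i\xi_i^2\rho(f(v_i)-Y_i)+\varepsilon\mathcal R(f)+\frac2{\varepsilon^3}\sum_{v,v'\in V}\big(f(v)-f(v')-\|v-v'\|_\infty^s\big)_+^3. \tag{8}
$$

**Lemma 3 (Regularized estimator).** The following hold for every $\mu$.

1. There is a random $\tilde f\in\mathcal W$ with $|\tilde f-\hat f|\le\varepsilon$ on $V$ and $\mathbb EL_\mu(\tilde f)\le\min_wL_\mu(w)+C\varepsilon\log n$.
2. For fixed $\xi$, replacing one sample changes $\hat f$ by at most $C\sigma\sqrt{(\log n)/n}$ in $L_2(\nu_0)$.
3. With $m=\mathbb EA_k\hat f$, the variable $\|A_k\hat f-m\|_\infty$ has $\psi_2$-norm at most $C\sigma\log^2n$.

**Lemma 4 (Multiscale selection).** For any $1/n\le\varepsilon<1$ and finite nonempty $\mathcal G\subset\mathcal W$, there is a randomized rule with output in $\mathcal G$ whose expected empirical risk is at most $\min_{\mathcal G}L_E+C\varepsilon\log n$. On training sets differing in one sample, its output laws have KL divergence at most $C(\varepsilon^{-p}\log n/n)^2$.

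Fix a finite sup-norm $\varepsilon$-net $\mathcal N\subset\mathcal W$. The algorithm has three steps.

1. Compute $\bar f=A_k\hat f+\sigma N$, where $N$ takes an independent standard Gaussian value on each level-$k$ cube.
2. For a sufficiently large constant $C_1$, form
$$
\mathcal G=\Big\{w\in\mathcal N:\|w-\bar f\|_\infty\le\min_{w'\in\mathcal N}\|w'-\bar f\|_\infty+C_1\sigma\sqrt{\log n}\Big\}.
$$
3. Select $W\in\mathcal G$ using Lemma 4.

**Theorem 3 (Achievability).** For every $\mu$ and $\alpha\in(0,1)$, this algorithm satisfies
$$
\mathcal E_r\le C\varepsilon_n\log n,\qquad\max\{B^\alpha_{\mathrm{JS}},B^\alpha_{\mathrm R},B_{\mathrm{MI}}\}\le C\varepsilon_n\log^3n.
$$

*Proof.* **Excess risk.** Let $\tilde w\in\mathcal N$ be nearest to $\tilde f$. Then $\|\tilde w-A_k\hat f\|_\infty\le2\varepsilon+\gamma_k\le3\sigma$. A Gaussian union bound shows that $\tilde w\in\mathcal G$ with probability at least $1-1/n$. Lemma 4 therefore gives
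$$
\mathbb EL_E(W)\le\mathbb EL_E(\tilde f)+C\varepsilon\log n.
$$
The first claim follows from (1), (7) and Lemma 3(1).

**Tail parameter.** Since $W\in\mathcal G$, we always have
$$
\|W-A_k\hat f\|_\infty\le\sigma\big(3+2\|N\|_\infty+C_1\sqrt{\log n}\big).
$$
By Lemma 3(3), $\|W-m\|_\infty$ has $\psi_2$-norm at most $C\sigma\log^2n$. Choose the centered loss
$$
\phi(w,(x,y))=|w(x)-y|-|m(x)-y|.
$$
It satisfies $|\phi(w,z)|\le\|w-m\|_\infty$. Hence it is $C\sigma\log^2n$-sub-Gaussian under every law with first marginal $P_W$, including $P_i$, $Q$ and $M_i$.

**Information.** Fix $\xi$ and two training sets that differ in one sample, with estimators $\hat f$ and $\hat f'$. By Lemma 3(2), the KL divergence between the two laws of $\bar f$ is at most
$$
\frac{\gamma_k^{-p}}{2\sigma^2}\|\hat f-\hat f'\|_{\nu_0}^2\le\frac{C\sigma^{-p}\log n}n.
$$
By the chain rule, Lemma 4 and (7), the divergence between the laws of $(\bar f,W)$ is at most $C(\varepsilon\log n/\sigma)^2$. Data processing and joint convexity of KL give the same bound for $I_i$ and $I_i'$. Combining this with (4) and the tail parameter proves the second claim. ∎

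This completes the proof of Theorem 1.

### C. Comparison of Certified Rates

The bounds in [1] are stated for the uncentered loss. Their certified rate is polynomially slower for every $p>1$.

**Proposition 1.** If $\phi=\ell$ is imposed in any of the four bounds in Theorem 1, its certified rate lies between $cn^{-1/(p+1)}$ and $Cn^{-1/(p+1)}\log n$.

*Proof.* In Section III-A, make the label at $x_0$ uniform on $\{1/4,1/2,3/4\}$. The second inequality in (5) still holds. For every $w$, two of these three labels give losses differing by at least $1/4$. Each has mass $1/6$, so $\mathrm{dev}_\ell(Q)\ge1/24$. Lemmas 1 and 2, with $\beta=0$, show that accuracy $\varepsilon$ forces a bound of at least $c\varepsilon^{-p}/n$ for some $\mu$. This gives the lower bound.

For the upper bound, apply Lemma 4 to an $\varepsilon$-net with $\varepsilon=n^{-1/(p+1)}$. Then use (1), (4), convexity of KL, and $0\le\ell\le1$. ∎

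**Table I. Rates for Lipschitz regression, up to logarithmic factors**

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Certified by the bounds of [1] | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/(d+1)}$ |
| Certified by $B^\star$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-3/10}$ | $n^{-1/d}$ |
| Minimax excess risk | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/d}$ |

*Remark 2.* The centered mutual information bound already attains the middle row. Auxiliary distributions can help on a particular instance, but no choice of them improves the worst-case exponent.

The gap is larger if we insist on a rate-optimal algorithm. The following is immediate from Theorem 2 and (1).

**Corollary 1.** Let $p=2$. Suppose an algorithm satisfies $\sup_\mu\mathcal E_r=O(n^{-1/2}\log n)$, as empirical risk minimization does. Then
$$
\sup_\mu B^\star=\Omega(1/\log^3n),\qquad\text{whereas}\qquad\sup_\mu|\overline{\mathrm{gen}}|=O(n^{-1/2}\log n).
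$$

## IV. Conclusion and Future Works

For Hölder regression, centering the loss and designing the algorithm improve the exponent certified by the ADM from $1/(p+1)$ to $\min\{3/(2p+4),1/p\}$. Additional auxiliary distributions and sharper cumulant estimates cannot improve it further.

We have not determined the logarithmic factors or treated smoothness $s>1$. The lower bound applies to the family (3). It would be interesting to find the corresponding rates for bounds that use the information in loss values, or whose tail parameter varies with the realized sample.

## Appendix A: Proofs of Section III-A

*Proof of Lemma 1.* We prove two inequalities for a single step:
$$
|\mathrm{dev}_\phi(R')-\mathrm{dev}_\phi(R)|\le2\mathsf c_\phi(R'\|R),\qquad
\mathsf c_\phi(R'\|R)\ge\mathrm{dev}_\phi(R)\,\mathrm{TV}(R,R'). \tag{9}
$$

For the first, let $h=|\phi-m|$ with $m\in\mathbb R$, and let $(h',\phi')$ be an independent copy of $(h,\phi)$ under $R$. Jensen's inequality and symmetry give
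$$
\mathbb E_Re^{\lambda(h-\mathbb E_Rh)}\le\mathbb E\cosh(\lambda(h-h'))\le\mathbb E\cosh(\lambda(\phi-\phi'))=e^{\Lambda_R(\lambda)+\Lambda_R(-\lambda)}.
$$
By (2), $|\mathbb E_{R'}h-\mathbb E_Rh|\le2\mathsf c_\phi(R'\|R)$. This holds for every $m$, proving the first inequality.

For the second, let $m$ be a median of $\phi$ under $R$. Choose a function $\zeta$ with $|\zeta|\le1$, $\mathbb E_R\zeta=0$, and $\zeta=\mathrm{sign}(\phi-m)$ wherever $\phi\ne m$. Put $\tau=\mathrm{TV}(R,R')$ and $dR''=(1+\tau\zeta)\,dR$. The $\chi^2$ bound and Pinsker's inequality give $\mathrm{KL}(R''\|R)\le\tau^2\le\mathrm{KL}(R'\|R)$. Therefore
$$
\mathsf c_\phi(R'\|R)\ge\mathsf c_\phi(R''\|R)\ge\tau\,\mathbb E_R[\zeta\phi]=\tau\,\mathrm{dev}_\phi(R).
$$

Now consider any sequence from $P$ to $Q$. If its total cost is at least $\mathrm{dev}_\phi(Q)/4$, we are done. Otherwise, the first inequality in (9) shows that every distribution in it has deviation at least $\mathrm{dev}_\phi(Q)/2$. The second inequality and the triangle inequality then bound its cost below by $\mathrm{dev}_\phi(Q)\mathrm{TV}(P,Q)/2$. ∎

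*Proof of Lemma 2.* The functions $g_j$ and $\omega$ are polynomials in $\theta$. For $j\ge1$, let $\zeta_j(z)=\mathbf 1\{x=x_j\}(\chi-\theta_j)$. Differentiating the likelihood shows that, for bounded $h$,
$$
(1-\theta_j^2)\,\partial_j\mathbb Eh(S)=\sum_i\mathbb E[h(S)\zeta_j(Z_i)]. \tag{10}
$$
The function $\sum_{j\ge1}u_j(w)\zeta_j(z)$ is bounded by $2$ in absolute value and has mean zero under $Q$. Hence
$$
\sum_{j\ge1}(1-\theta_j^2)\partial_jg_j\le4T. \tag{11}
$$
For fixed $\theta$, the variable $\sum_{j\ge1}g_j\zeta_j(Z)$ has mean zero and variance at most $1/2$. Applying (10) to the $2n$ samples that define $\omega$, followed by Cauchy–Schwarz, gives
$$
\Big|\sum_{j\ge1}(1-\theta_j^2)g_j\partial_j\omega\Big|\le\sqrt n. \tag{12}
$$

The integral of $\partial_j[(1-\theta_j^2)g_je^{\beta\omega}]$ over $[-1,1]^D$ vanishes. Summing over $j$ and using (5), (11) and (12), we obtain
$$
4\mathbb E_{\pi_\beta}T\ge2\mathbb E_{\pi_\beta}\sum_j|\theta_j|-\frac D4-\beta\sqrt n.
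$$
Finally, $\mathrm{KL}(\pi_\beta\|\pi_0)\le\beta$ because $0\le\omega\le1$. Under the uniform law $\pi_0$, the sum $\sum_j|\theta_j|$ has mean $D/2$ and is $\sqrt D/2$-sub-Gaussian. By (2), its mean under $\pi_\beta$ is at least $D/2-\sqrt{\beta D/2}$. ∎

## Appendix B: Proofs of Section III-B

Lemma 3 rests on two estimates. The first concerns the inverse Hessian of (8), and is where the threshold $p=4$ enters the upper bound.

**Lemma 5.** Let $H=\nabla^2\Phi(\hat f)$, and let $G_v$ be the column of $H^{-1}$ indexed by $v\in V$. Then $\|G_v\|_\nu\le C\Gamma\sqrt{\log n}$.

*Proof.* We first show that every $h\in\mathbb R^V$ supported on a set $A$ satisfies
$$
\|h\|_\nu^2\le C\varepsilon\Gamma\sqrt{\nu(A)}\,\mathcal R(h). \tag{13}
$$
This is immediate if $A$ is empty or $\nu(A)>1/4$, because $\varepsilon\Gamma\ge1$. Otherwise, take the largest $j\le J$ with $\gamma_j^p\ge4\nu(A)$. Since $\nu(A)\ge\gamma_J^p$, we have $j<J$, and so $\gamma_j^p\le2^{d+2}\nu(A)$.

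Every level-$j$ cube has $\nu$-mass at least $\gamma_j^p$. Cauchy–Schwarz on each cube thus gives $\|E_jh\|_\nu^2\le\|h\|_\nu^2/4$. By orthogonality,
$$
\|h\|_\nu^2\le\tfrac43\|h-E_jh\|_\nu^2\le\tfrac43\gamma_j^2\mathcal R(h).
$$
Now $\gamma_j^{2-p/2}\le\varepsilon\Gamma$ and $\gamma_j^{p/2}\le C\sqrt{\nu(A)}$, which proves (13).

A weighted variance is a nonnegative combination of squared differences. The Hessian therefore has the form
$$
h^\top Hh=\sum_xa_xh(x)^2+\sum_{x,x'}a_{xx'}(h(x)-h(x'))^2\ge2\varepsilon\mathcal R(h),\qquad a_x,a_{xx'}\ge0.
$$
For $t>0$, take $h=\mathrm{sign}(G_v)\min\{(|G_v|-t)_+,t\}$. This is the image of $G_v$ under a nondecreasing 1-Lipschitz map fixing zero. Comparing term by term gives
$$
2\varepsilon\mathcal R(h)\le h^\top Hh\le h^\top HG_v=h(v)\le t.
$$
Write $q(t)=\nu(|G_v|>t)$. By (13),
$$
t^2q(2t)\le\|h\|_\nu^2\le C\Gamma\,t\sqrt{q(t)}.
$$
The finite number $M=\sup_tt\sqrt{q(t)}$ thus satisfies $M^2/4\le C\Gamma M$, so $M\le C\Gamma$.

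Since $\nu(V)\le2$ and every point has mass at least $1/|V|$,
$$
\|G_v\|_\nu^2=\int_0^{M\sqrt{|V|}}2tq(t)\,dt\le M^2(2+\log|V|).\qquad∎
$$

The second estimate explains the random weights. They allow us to deduce concentration in the samples from a gradient bound in $\xi$.

**Lemma 6.** Let $F(S,\xi)$ be continuously differentiable in $\xi$, and suppose that it does not depend on $Z_i$ when $\xi_i=0$. Assume that everywhere
$$
|F|\le b,\qquad|\partial_{\xi_i}F|\le\Delta,\qquad\sum_i(\partial_{\xi_i}F)^2\le\tau^2.
$$
Then $F$ is $C\sqrt{\tau^2+b\Delta}$-sub-Gaussian.

*Proof.* Let $F_i=F|_{\xi_i=0}$, which does not depend on $(Z_i,\xi_i)$. With $\varphi(x)=e^x-x-1$, the modified logarithmic Sobolev inequality [22, Theorem 6.6] states that
$$
\mathrm{Ent}(e^{\lambda F})\le\sum_i\mathbb E\big[e^{\lambda F}\varphi(-\lambda(F-F_i))\big],
$$
where $\mathrm{Ent}(U)=\mathbb E[U\log U]-\mathbb EU\log\mathbb EU$.

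Suppose $|\lambda|\Delta\le1$. We have $\varphi(x)\le x^2$ for $|x|\le1$, and $(F-F_i)^2\le\int_0^1(\partial_{\xi_i}F)^2d\xi_i$. Moreover, $e^{\lambda F}$ varies by a factor of at most $e$ as $\xi_i$ varies. Hence
$$
\mathrm{Ent}(e^{\lambda F})\le e\lambda^2\sum_i\mathbb E\big[e^{\lambda F}(\partial_{\xi_i}F)^2\big]\le e\lambda^2\tau^2\,\mathbb Ee^{\lambda F}.
$$
For the centered cumulant generating function $\Lambda$ of $F$, this says $(\Lambda(\lambda)/\lambda)'\le e\tau^2$. Integrating from zero gives $\Lambda(\lambda)\le e\tau^2\lambda^2$.

If $|\lambda|\Delta>1$, then $\Lambda(\lambda)\le2b|\lambda|\le2b\Delta\lambda^2$. ∎

*Proof of Lemma 3.* **Part 1.** Clipping to $[0,1]$ increases no term of (8), so $0\le\hat f\le1$. Also, $\Phi(\hat f)\le\Phi(0)\le2$. The last term of (8) therefore forces
$$
|\hat f(v)-\hat f(v')|\le\|v-v'\|_\infty^s+\varepsilon. \tag{14}
$$
Consequently,
$$
\tilde f(x)=\min\Big\{1,\ \min_{v\in V}\big(\hat f(v)+\|x-v\|_\infty^s\big)\Big\}
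$$
belongs to $\mathcal W$ and is within $\varepsilon$ of $\hat f$ on $V$.

Let $w^*$ minimize $L_\mu$. At $w^*|_V$, the last term of (8) vanishes and $\mathcal R\le2(J+2)$. Smoothing the loss and rounding the inputs each cost at most $\varepsilon$ per sample. Thus $\Phi(\hat f)\le\Phi(w^*|_V)$ implies
$$
\frac1n\sum_i\xi_i^2\big(\ell(\tilde f,Z_i)-\ell(w^*,Z_i)\big)\le C\varepsilon\log n.
$$
Apply (1) with $q_i=\xi_i^2$, whose mean is $1/3$.

**Derivative estimates.** By the implicit function theorem, $\hat f$ is continuously differentiable in $\xi$. The derivative of $\|f-E_jf\|_\nu^2$ with respect to the mass $\nu(v)$ is $(f(v)-E_jf(v))^2$. Differentiating $\nabla\Phi(\hat f)=0$ therefore gives
$$
\partial_{\xi_i}\hat f=-\frac{2\xi_i}nH^{-1}b_i,
$$
where $b_i\in\mathbb R^V$ is defined by
$$
b_i^\top h=\big(\rho'(\hat f(v_i)-Y_i)+2\varepsilon\hat f(v_i)\big)h(v_i)+2\varepsilon\sum_j\gamma_j^{-2}(\hat f-E_j\hat f)(v_i)\,(h-E_jh)(v_i).
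$$
By (14), $|\hat f-E_j\hat f|\le3\gamma_j$. Hence
$$
|b_i^\top h|\le3|h(v_i)|+6\sum_j\frac\varepsilon{\gamma_j}\big(|h|+E_j|h|\big)(v_i).
$$
We have $\sum_j\varepsilon/\gamma_j\le C$, and each $E_j$ contracts both $L_\infty$ and $L_2(\nu)$. It follows that
$$
\sum_v|b_i(v)|\le C,\qquad\frac1n\sum_i\xi_i^2(b_i^\top h)^2\le C\|h\|_\nu^2.
$$
Since $H$ is symmetric, Lemma 5 now yields
$$
\|\partial_{\xi_i}\hat f\|_{\nu_0}\le\frac{C\Gamma\sqrt{\log n}}n,\qquad
\sum_i\big(\partial_{\xi_i}\hat f(v)\big)^2\le\frac Cn\|G_v\|_\nu^2\le C\sigma^2\log n. \tag{15}
$$

**Part 2.** When $\xi_i=0$, the estimator does not depend on $Z_i$. Move $\xi_i$ to zero, replace $Z_i$, and move $\xi_i$ back. Integrating the first inequality in (15) along this path proves the claim.

**Part 3.** Fix $x$, set $A_{-1}=0$, and let $F^{(j)}=(A_j-A_{j-1})\hat f(x)$ for $0\le j\le k$. From (14), (15) and $|A_jh|\le\gamma_j^{-p/2}\|h\|_{\nu_0}$, Lemma 6 applies with
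$$
b=C\gamma_j,\qquad\Delta=\frac{C\gamma_j^{-p/2}\Gamma\sqrt{\log n}}n,\qquad\tau^2=C\sigma^2\log n.
$$
Since $\gamma_j^{1-p/2}\le C\Gamma$, each $F^{(j)}$ is $C\sigma\sqrt{\log n}$-sub-Gaussian. Summing over $j$ gives
$$
\|A_k\hat f(x)-m(x)\|_{\psi_2}\le C\sigma\log^{3/2}n.
$$
Taking the maximum over the at most $Cn$ level-$k$ cubes costs a further factor $C\sqrt{\log n}$. ∎

*Proof of Lemma 4.* Let $J$ be the least integer with $\gamma_J\le\varepsilon$. By the entropy bound in Section II-B, there are nested partitions of $\mathcal G$, starting from $\{\mathcal G\}$, with two properties. Level-$j$ cells have sup-norm diameter at most $\gamma_j$. Each level-$(j-1)$ cell has at most $e^{h_j}$ children, where $h_j=C\gamma_j^{-p}$.

Define the value of a cell as the minimum of $L_E$ over it. At step $j=1,\dots,J$, move to a child of the current cell with probability proportional to $\exp(-h_j\cdot\text{value}/\varepsilon)$. Output a fixed element of the final cell.

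A Gibbs distribution on $r$ alternatives with inverse temperature $\beta$ has mean value at most the minimum plus $(\log r)/\beta$. Each step therefore increases the expected value by at most $\varepsilon$. The final choice costs at most $\varepsilon$, so the total error is at most $(J+1)\varepsilon$.

At step $j$, fix $w_0$ in the parent cell and subtract $L_E(w_0)$ from every child's value. This leaves the transition probabilities unchanged. Replacing one sample changes each resulting value by at most $2\gamma_{j-1}/n$. The log-probability of any path thus changes by at most
$$
\kappa=\sum_{j=1}^J\frac{4h_j\gamma_{j-1}}{n\varepsilon}\le\frac{C\varepsilon^{-p}\log n}n,
$$
where we used $p\ge1$. For the two output laws $P,P'$, Hoeffding's lemma gives
$$
0=\log\mathbb E_Pe^{\log(dP'/dP)}\le-\mathrm{KL}(P\|P')+\kappa^2/2.\qquad∎
$$
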